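\documentclass[a4paper,aps,prl,amsmath,amssymb,onecolumn,10pt]{revtex4-1}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}

\begin{document}
\title{Sharp Large Deviations of the Smallest Eigenvalue of the Correlated Wishart-Laguerre Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We determine, up to a factor $1+o(1)$, the probability that the smallest eigenvalue of a correlated Wishart-Laguerre matrix lies well to the right of its typical position, for every $\beta>0$. The rate function, its corrections and the prefactor are explicit in terms of one complex number. The formula applies when $M/N$ has a finite limit larger than one, the inverse covariance is bounded and has a nonzero limiting spectrum, and the threshold is a fixed multiple of $N$ beyond the edge. It also applies to almost square matrices with $M-N\to\infty$, on their large deviation scale, provided each eigenvalue of the inverse covariance is negligible compared with its trace divided by $M-N$.
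\end{abstract}
\maketitle

Wishart's matrices were introduced to describe samples from a correlated population \cite{Wishart}. Much of Random Matrix Theory was later built on the uncorrelated case, in which the eigenvalues form a Coulomb gas and rare events can be studied by electrostatics. A general covariance couples eigenvalues to eigenvectors, and this description is lost.

Correlations are nevertheless present in most uses of the smallest eigenvalue. In wireless communications it is the gain of the weakest mode of an antenna array. In numerical analysis it controls the stability of least squares. In statistics it measures how safely a sample covariance matrix can be inverted.

Katzav and P\'erez Castillo \cite{KP} computed the large deviation rate functions of the smallest eigenvalue in the uncorrelated case. Our aim is to strengthen their result for the right tail in two ways: we allow a general covariance, and we find the asymptotics of the probability itself rather than of its logarithm.

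Let $X$ be an $M\times N$ real, complex or quaternionic matrix ($\beta=1,2,4$) with density proportional to $\exp(-\frac\beta2\mathrm{Tr}X^\dagger X)$. Let $\Sigma$ be positive definite with eigenvalues $\sigma_1\le\dots\le\sigma_N$, and put
\[
\theta=\beta/2,\qquad \gamma=M-N+1-1/\theta,\qquad \kappa=(1-\theta)^2/\theta .
\]
The eigenvalues of $\Sigma^{1/2}X^\dagger X\Sigma^{1/2}$ have density proportional to
\begin{equation}\label{density}
{}_0F_0^{(2/\beta)}(-\theta\Sigma^{-1},\lambda)\prod_i\lambda_i^{\theta\gamma}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .
\end{equation}
This density defines the ensemble for every $\beta>0$ and real $M$ \cite{DEKV}. We assume $\gamma>0$ throughout. The probability $F=P(\lambda_{\min}>t)$ depends on $t$ and $\Sigma$ only through the numbers $x_j=t/\sigma_j$, which satisfy $x_1\ge\dots\ge x_N>0$.

For $\Sigma=I$ the right tail is well understood. The Coulomb gas computation has been justified rigorously \cite{WZ}, and for fixed aspect ratio there is an expansion to all orders \cite{BG}. The tails of the limit laws are known with their prefactors, both at the hard edge \cite{RRZ,Gap} and at the soft edge \cite{DIK,BBD,BEMN,TWtail}.

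For general $\Sigma$ there are exact formulas at finite size \cite{WG}, Tracy-Widom (TW) limits for $\beta=1,2$ \cite{HHN,FJ}, and a large deviation principle at speed $N$ which governs the left tail \cite{HM}. At speed $N^2$ the large deviations of the empirical measure are described, for $\beta=1,2$, by a variational problem over paths of measures \cite{GZ}. The closest work to ours is that of Chekhov and Palamarchuk \cite{CP}. They gave a formal $1/N$ solution of an external field integral which contains the case $\beta=2$ of our problem. We know of no published asymptotic formula for $F$ with general $\Sigma$ and $\beta\ne2$, even for real matrices.

To state the result, put $x_0=0$, $e_0=-(N+\gamma)$ and $e_1=\dots=e_N=1$. Sums containing $e_j$ run over $0\le j\le N$, and other sums start at $j=1$. Define
\[
A(z)=z-\gamma+\sum_j\frac{x_j}{z-x_j},\qquad \Omega=\{x:\ A>0\text{ on }(x_1,\infty)\}.
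\]
The condition $x\in\Omega$ says that $t$ exceeds the left edge of the Mar\v cenko-Pastur law associated with $\Sigma$ and $N+\gamma$ samples \cite{SC}. For $w=p+i\eta$ with $\eta>0$ and real $z$, let
\[
R(z)=|w-z|,\qquad \tau(z)=\frac{R(z)+z-p}{\eta}=\tan\frac{\arg(w-z)}2,
\]
and write $R_j=R(x_j)$, $\tau_j=\tau(x_j)$. We show below that for $x\in\Omega$ exactly one $w$ satisfies
\begin{equation}\label{w}
1+\sum_j\frac{e_j}{R_j}=0,\qquad \sum_j\frac{e_j\tau_j}{R_j}=0 .
\end{equation}
With this $w$, define numbers $y_1>x_1\ge y_2\ge\dots\ge y_N\ge x_N$ by
\begin{equation}\label{Q}
Q(z)=-\sum_j\frac{e_j}{R_j(z-x_j)}=\frac1z\Big(1-\sum_j\frac{x_j}{R_j(z-x_j)}\Big)=\frac1z\prod_{j=1}^N\frac{z-y_j}{z-x_j}.
\end{equation}
We introduce two linear functionals and a function,
\[
\nu(f)=\frac\eta2f'(0)+\sum_je_jf(\tau_j),\quad
\mu(f)=\sum_{j=1}^Nf(\tau(y_j))-\sum_{j=0}^Nf(\tau_j),\quad
\Theta(\tau)=\frac{\eta\tau}2+\sum_je_j\ln(1+\tau\tau_j).
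\]
Writing $v,v'$ for the variables on which the functionals act, we set
\begin{align*}
J_0&=\tfrac12\nu(\Theta)=\frac{\eta^2}8+\frac\eta2\sum_je_j\tau_j+\frac12\sum_{i,j}e_ie_j\ln(1+\tau_i\tau_j),&
J_1&=\mu(\Theta)+\mathrm{Re}\,\Theta(i),\\
J_2&=\tfrac12(\mu\otimes\mu)\big(\ln(1+vv')\big)+\tfrac12\mu\big(\ln(1+v^2)\big),&
n&=\tfrac14\eta^2|Q(w)|,
\end{align*}
and finally
\begin{equation}\label{psi}
\psi=n^{(\kappa-1)/12}\exp\big[-\theta J_0-(1-\theta)J_1-\kappa J_2\big].
\end{equation}

\begin{theorem}
For every $\beta>0$ there is a constant $K_\beta\in(0,\infty)$ such that
\begin{equation}\label{main}
P(\lambda_{\min}>t)=(K_\beta+o(1))\,\psi
\end{equation}
along every sequence of parameters $(N,M,\Sigma,t)$ with $\gamma>0$ and $x\in\Omega$ for which $\tau_1$ stays bounded and $n\to\infty$. Moreover $K_\beta=2^{\kappa+(\kappa-1)/24}C_\beta$, where $C_\beta$ is the constant in the left tail of the TW distribution function,
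\begin{equation}\label{TW}
\mathrm{TW}_\beta(\xi)\sim C_\beta|\xi|^{(\kappa-1)/8}\exp\Big[-\frac{\theta}{12}|\xi|^3-(1-\theta)\frac{\sqrt2}3|\xi|^{3/2}\Big],\qquad \xi\to-\infty .
\end{equation}
\end{theorem}

The proof does not assume \eqref{TW}. The known values of $C_1$ and $C_2$ \cite{DIK,BBD} give $K_1=2^{1/4}e^{\zeta'(-1)/2}$ and $K_2=e^{\zeta'(-1)}$, with $\zeta$ the Riemann zeta function. For other $\beta$ see \cite{BEMN,TWtail}. The terms $J_0,J_1,J_2$ are $O(n^2)$, $O(n)$ and $O(1)$. In the Corollary at the end we verify the hypotheses in the two regimes of \cite{KP}, where $n\asymp N$ and $n\asymp M-N$ respectively.

The probability $F$ solves a parabolic equation, and we will see that $\psi$ almost solves it. A maximum principle then compares $F/\psi$ with its values in the TW region, where $\Sigma$ no longer matters. Several ingredients are borrowed. The equation belongs to the hypergeometric systems of Muirhead and Kaneko \cite{MK}. The square root solution at leading order follows \cite{BrG,CP}, and the factor $n^{-1/12}$ for $\beta=2$ corresponds to the genus one term of \cite{CP}. The terms $J_1,J_2$ are modelled on the corrections for one-cut Coulomb gases \cite{CE,BEMN}. Dividing by an approximate solution and then coupling diffusions is the strategy of \cite{VV,RRZ}.

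We begin with the equation. Write $\partial_j=\partial/\partial x_j$ and
\[
B(z)=A(z)-\frac{x_1}{z-x_1},\qquad \cV=-\sum_{j\ge2}\frac{x_j}{x_1-x_j}\partial_j,\qquad
\cL=\partial_1^2+\frac\theta{x_1}\big(B(x_1)\partial_1+\cV\big).
\]

\begin{lemma}\label{pde}
$F$ is smooth and symmetric on $(0,\infty)^N$. It satisfies $\cL F=0$ and $e^{-\theta\sum x_j}\le F\le M/x_1$.
\end{lemma}

\begin{proof}
Let $T_i=\partial_i+\theta\sum_{j\ne i}(x_i-x_j)^{-1}(1-(ij))$ be the Dunkl operators, where $(ij)$ exchanges two variables, and let $E(x,s)$ be the Dunkl kernel. We use the following standard facts \cite{Dunkl}. The kernel is entire, symmetric in $x,s$ and invariant under simultaneous permutations, and $T_iE=s_iE$. It is an average of $e^{\langle x,d\rangle}$ over points $d$ in the convex hull of the permutations of $s$. Adding $1$ to all $s_i$ multiplies it by $e^{\sum x_i}$. Its symmetrization is ${}_0F_0^{(2/\beta)}$. The $T_i$ are antisymmetric for the weight $\prod_{i<j}|s_i-s_j|^\beta$.

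Thus $F=Z_1/Z_0$, where $Z_c$ is the mass of $(c,\infty)^N$ under $E(-\theta x,s)\prod s_i^{\theta\gamma}\prod_{i<j}|s_i-s_j|^\beta ds$. For a polynomial $f$ with $f(c)=0$, integration by parts shows that
\[
-\theta x_1f(s_1)+f'(s_1)+\theta\gamma\frac{f(s_1)}{s_1}+\theta\sum_{j\ge2}\frac{f(s_1)-f(s_j)}{s_1-s_j}
\]
has integral zero over $(c,\infty)^N$. For $c=0$ and $f=s$, this says that $s_1$ has mean $M/x_1$. Hence $F\le M/x_1$ and $Z_0\propto\prod x_j^{-\theta M}$. For $c=1$ and $f=s(s-1)$ it gives
\[
x_1T_1^2Z_1+(\theta x_1+1+\theta M)\partial_1Z_1+\theta\sum_{j\ge2}\partial_jZ_1+\theta^2MZ_1=0 .
\]
Substituting $Z_1=FZ_0$ yields $\cL F=0$. The shift $s_i\to s_i+1$ in $Z_1$ gives the lower bound.
\end{proof}

Let $\cD$ be the chamber $x_1\ge\dots\ge x_N>0$, or the part of it where $x_j\le x_j^0$ for all $j\ge2$, with $x^0$ a given point. A \emph{collision} is a point with $x_1=x_2$. If exactly $x_1,\dots,x_k$ coincide there, we call $(k-1)\partial_1-\partial_2-\dots-\partial_k$ the splitting derivative. It vanishes on smooth symmetric functions.

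\begin{lemma}\label{mp}
Let $U$ be relatively open in $\cD$. Let $H$ be continuous and bounded above on the closure of $U$ in $\cD$, and $C^1$ on $U$ with a right second derivative in $x_1$. Assume that $H\le0$ on the relative boundary of $U$, and that $\limsup H\le0$ as $x_1\to0$ or $x_1\to\infty$ in $U$. Assume that the splitting derivative of $H$ is nonnegative at collisions in $U$, and that $\cL H\ge0$ at all other points of $U$. Then $H\le0$ on $U$.
\end{lemma}

\begin{proof}
Suppose $H>2\delta>0$ somewhere. Choose $0<a<b$ such that $H\le\delta$ whenever $x_1\notin(a,b)$. Let $\Pi=\sum\ln x_j+e^{Cx_1}$. We have $\cL\sum\ln x_j=\theta(x_1-M)/x_1^2$ and $B(x_1)\ge-\gamma$, so $\cL\Pi>0$ on the slab $a\le x_1\le b$ if $C$ is large. For small $\epsilon>0$, the function $H+\epsilon\Pi$ attains its maximum over the slab at a point of $U$ with $H>\delta$. This point is not a collision, because the splitting derivative of $\Pi$ is positive. Since the flow of $\cV$ stays in $\cD$, we get $\cL(H+\epsilon\Pi)\le0$ there, a contradiction.
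\end{proof}

We next study Eqs.~\eqref{w}. Suppose that $w$ solves them, and regard $z=p+\frac\eta2(\tau-\tau^{-1})$ and $R=\frac\eta2(\tau+\tau^{-1})$ as functions of $\tau$. The equations say that $\nu$ annihilates $v/(1+v^2)$ and $v^2/(1+v^2)$. Therefore, if $f(0)=0$,
\begin{equation}\label{nu}
\nu(f)=\sum_j\frac{\tau_j^2}{1+\tau_j^2}\big(\hat f(\tau_j)-\hat f(\tau_0)\big),\qquad \hat f(v)=(1+v^{-2})f(v)-\frac{f'(0)}v .
\end{equation}
Put $q_j=\tau_j^2(\tau_j-\tau_0)/(1+\tau_j^2)>0$ and $q=\sum q_j$. Applying \eqref{nu} to $v/(1+\tau v)$ gives
\[
\Theta'(\tau)=(1+\tau^2)k(\tau),\qquad k(\tau)=\sum_j\frac{q_j}{(1+\tau\tau_0)(1+\tau\tau_j)} .
\]
Let $u(z)=\frac d{dz}\Theta(\tau(z))$, and let $\tilde u$ be its image under $\tau\to-1/\tau$:
\begin{equation}\label{u}
u=\frac2\eta\tau^2k(\tau),\qquad \tilde u=\frac2\eta\sum_j\frac{q_j}{(\tau-\tau_0)(\tau-\tau_j)} .
\end{equation}
We write $u_j=u(x_j)$ and $u'=du/dz$. Then
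\begin{equation}\label{sheets}
u+\tilde u=1+\sum_j\frac{e_j}{z-x_j}=\frac{A(z)}z,\qquad u\tilde u=\sum_j\frac{e_ju_j}{z-x_j},\qquad S:=u-\tilde u=RQ .
\end{equation}
The first identity follows from the definition of $\Theta$ and
\begin{equation}\label{pair}
\frac{\tau\tau_j}{1+\tau\tau_j}+\frac{\tau_j}{\tau-\tau_j}=\frac R{z-x_j}.
\end{equation}
For the other two, note that $u\tilde u$ and $(u-\tilde u)/R$ are invariant under $\tau\to-1/\tau$. They are thus rational in $z$. They vanish at infinity, and the first identity gives their residues. Note also that $u$ increases from $0$ to $1$ on the real line.

\begin{lemma}\label{exist}
For $x\in\Omega$, Eqs.~\eqref{w} have a unique solution with $\eta>0$. When $x$ tends to a point of $\partial\Omega\cap(0,\infty)^N$, the quantities $\eta,\tau_j,J_0$ and $n$ tend to zero.
\end{lemma}

\begin{proof}
With $r=|w|$ we have $R_j^2=x_j^2-2px_j+r^2$, and the equations read
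\begin{equation}\label{w2}
p+\sum_j\frac{x_j}{R_j}=\gamma,\qquad D:=r+\sum_j\frac r{R_j}-N-\gamma=0 .
\end{equation}
For fixed $r$, the left side of the first equation increases with $p\in[-r,r]$. Let $p(r)$ be its solution or, if there is none, the endpoint where it comes closest to holding. Along this curve $D$ is continuous, negative for small $r$ and positive for large $r$.

If $p(r)=-r$, then $D\le-2\gamma$. If $p(r)=r$, the inequality $r-|r-x_j|\le x_j$ gives $D\le0$, with equality only when $r>x_1$ and $A(r)=0$. So for $x\in\Omega$ every zero of $D$ has $|p|<r$. There $dD/dr=|b-aw|^2/b>0$, with $a=\sum x_j/R_j^3$ and $b=1+\sum x_j^2/R_j^3$. Hence there is exactly one zero.

By \eqref{w2}, $r$ and $x_j/R_j$ stay bounded as $x\to\partial\Omega$, so any limit of $w$ solves \eqref{w2}. The limit is real, since otherwise \eqref{u} and \eqref{sheets} would give $A>0$ on $(x_1,\infty)$. By the previous paragraph it exceeds $x_1$, which proves the last claim.
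\end{proof}

To apply $\cL$ to $\psi$ we let $x_0$ vary as well, extending $F$ by translation invariance. Then
\[
\cL=\partial_1^2+\theta\Big(\partial_1+\sum_{j\ne1}\frac{e_j\partial_1-\partial_j}{x_1-x_j}\Big).
\]
Eqs.~\eqref{w} and \eqref{sheets} also make sense after adding a point $z$ with a small weight $e$. In that case we define $\mu(f)=\frac1{2\pi i}\oint f\,d\ln S$, on a thin contour around a real segment containing $z$ and all $x_j,y_j$. Put $\nabla_z=\partial_z\partial_e|_{e=0}$.

Each of $w,J_0,J_1,J_2,n$ is a function $\Phi$ of the measure $\sum e_j\delta_{x_j}$. Hence $\partial_j\Phi=e_j\nabla_{x_j}\Phi$, and $\partial_1^2\Phi=\partial_z\nabla_z\Phi+\nabla_z^2\Phi$ at $z=x_1$. Together with \eqref{sheets} this gives
\begin{equation}\label{LN}
\cL\Phi=\Big[(1-\theta)\partial_z\nabla_z\Phi+\nabla_z^2\Phi+2\theta u\nabla_z\Phi+\theta\cN\Phi\Big]_{z\to x_1},\qquad
\cN=-S(z)\nabla_z-\sum_{j=0}^N\frac{\partial_j}{z-x_j}.
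\end{equation}

\begin{lemma}\label{ident}
Let $h(v)=v^2(1+v^2)^{-1}(1+iv)^{-2}$ and $g(z)=\nabla_zJ_1$. Then $w$ depends smoothly on the points and weights, $n=|\nu(h)|$, and
\begin{gather*}
\nabla_zw=\frac{h(\tau)}{\nu(h)},\qquad \cN w=\frac1{w-z},\qquad \nabla_zJ_0=u,\qquad \nabla_z^2J_0=\frac{\eta^2}{4R^4},\\
\cN J_0=-u^2,\qquad \cN J_1=-u',\qquad \cN J_2=g^2-g'-\frac{\eta^2}{4R^4},\qquad \cN\ln n=-\frac{3\eta^2}{R^4}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $w$ be free for the moment, and put $P_1=\eta\sum e_j\tau_j/R_j$ and $P_2=1+\sum e_j/R_j$. Eqs.~\eqref{w} state that
\[
P:=\sum_je_j\Big(\frac{R_j}{w-x_j}-1\Big)-i\eta=-P_1-i\eta P_2
\]
vanishes. At a solution $\partial_{\bar w}P=P_2/2=0$ and $\nabla_zP=-i\eta/(R(w-z))$. By translation invariance $\partial_wP=-i\eta Q(w)$, which is nonzero by \eqref{Q}. So $w$ is smooth and $\nabla_zw=-[Q(w)R(z)(w-z)]^{-1}$. Since $1/(R(w-z))=4h(\tau)/\eta^2$, we get the formulas for $n$ and $\nabla_zw$. Partial fractions then give $\cN w$.

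For free $w$ we have $\partial_p\ln\tau=-1/R$ and $\partial_\eta\ln\tau=-R'/\eta$. Moreover
\[
\frac{\tau_i\tau_j}{1+\tau_i\tau_j}\Big(\frac1{R_i}+\frac1{R_j}\Big)=\frac{\eta(\tau_i+\tau_j)}{2R_iR_j},\qquad
\frac{\tau_i\tau_j}{1+\tau_i\tau_j}\big(R'(x_i)+R'(x_j)\big)=\frac{\eta^2(\tau_i\tau_j-1)}{2R_iR_j}.
\]
It follows that $\partial_pJ_0=-P_1P_2/2$ and $\partial_\eta J_0=(\eta^2P_2^2-P_1^2)/(4\eta)$. Both vanish to second order at a solution, so first and second derivatives of $J_0$ may be computed with $w$ frozen. This gives $\nabla_zJ_0$ and $\nabla_z^2J_0$, and \eqref{sheets} gives $\cN J_0=-Su-u\tilde u=-u^2$.

The derivative of $J_0$ in the weight of a new point $\zeta$ is $\Theta(\tau(\zeta))$. Differentiating $\cN J_0=-u^2$ in this weight yields $\cN\Theta(\tau(\zeta))=-u[z,\zeta]$, where brackets denote divided differences. Hence $\cN u(\zeta)=-u[z,\zeta,\zeta]$. For $a=u+\tilde u$, Eq.~\eqref{sheets} gives directly $\cN a(\zeta)=-a[z,\zeta,\zeta]-S(z)/(\zeta-z)^2$. Now use $S=2u-a$, and put $\cN^*=\cN+(\zeta-z)^{-1}\partial_\zeta$. On functions of $\zeta$ we obtain
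\begin{equation}\label{flow}
\cN^*\Theta=\frac{u(z)}{\zeta-z},\quad \cN^*\ln S=\frac1{(\zeta-z)^2},\quad
\cN^*\ln(\zeta-w)=\frac{-1}{(\zeta-z)(w-z)},\quad \cN^*\ln\tau=\frac{R(\zeta)}{R(z)^2(\zeta-z)} .
\end{equation}
The last two identities follow from $\cN w$. All four continue analytically to $\tau=i$, that is, to $\zeta=w$. There they give
\[
\cN\,\mathrm{Re}\,\Theta(i)=-\frac{uR'}R,\qquad \cN\ln Q(w)=\frac3{2(w-z)^2}+\frac1{2R^2}.
\]
Together with $\cN\ln\eta=-R^{-2}$, this yields $\cN\ln n$.

Write $[f]_+(z)=\frac1{2\pi i}\oint f(\zeta)\,d\zeta/(\zeta-z)$ on the contour defining $\mu$. This operation fixes functions holomorphic inside the contour. It kills rational functions that vanish at infinity and have all their poles inside. Integration by parts and \eqref{flow} show that
\begin{equation}\label{Nmu}
\cN\mu(f)=\frac1{2\pi i}\oint(\cN^*f)\,d\ln S-\frac{d^2}{dz^2}f(\tau(z)).
\end{equation}
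Taking $f=\Theta$ and using $[S'/S]_+=R'/R$, we get $\cN J_1=-u'$.

This identity can be rewritten as
\[
Rg=\frac{RS'}{2S}+\frac1Q\Big(\frac{a'}2-\sum_j\frac{e_jg(x_j)}{z-x_j}\Big).
\]
Translation invariance gives $\sum e_jg(x_j)=0$, so $[\,\cdot\,]_+$ kills the last term. Since $R[z,\zeta]=(\tau v-1)/(\tau v+1)$ for $v=\tau(\zeta)$, we find
\[
\varphi:=Rg=\mu\Big(\frac{\tau v}{1+\tau v}\Big)+\frac{\tau^2}{1+\tau^2}.
\]
The product rule and \eqref{Nmu} now give $\cN J_2=R^{-2}[\varphi RS'/S]_+-g'$. Put $\tilde\varphi(\tau)=-\varphi(-1/\tau)$. By \eqref{pair}, $RS'/S=\varphi+\tilde\varphi$. The product $\varphi\tilde\varphi$ is rational in $z$ and vanishes at infinity. Its only nonreal poles are $w$ and $\bar w$, with the principal parts of $-\tau^2/(1+\tau^2)^2=-\eta^2/(4R^2)$. Hence $[\varphi RS'/S]_+=\varphi^2-\eta^2/(4R^2)$, as required.
\end{proof}

We now show that $\psi$ is an approximate solution. Define
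\[
\cG=R_1^2\big(\cL+2(\partial_1\ln\psi)\partial_1\big),\qquad \cE=R_1^2\,\cL\psi/\psi,
\]
so that $R_1^2\cL(\psi f)=\psi\,(\cG+\cE)f$.

\begin{lemma}\label{est}
Fix $T'\ge1$. The following hold on $\{\tau_1\le T'\}$, with constants depending only on $\beta$ and $T'$. First, $n\asymp q$, $J_0=O(n^2)$, $J_1=O(n)$ and $J_2=O(1)$. Second, if $n$ is large and $x_1>x_2$, then
\begin{gather}
\cE=O(1/n),\qquad R_1\partial_1\ln\psi=-\theta R_1u_1+O(1),\label{e1}\\
R_1\partial_1\ln n=O(1/n),\qquad R_1\partial_1\ln\tau_2=O(1/n),\qquad R_1\partial_1\ln\tau_1=1+O(1/n),\label{e2}\\
\cG\ln n=-\frac{12\theta\tau_1^2}{(1+\tau_1^2)^2}+O(1/n),\qquad \cG\ln\tau_2\le-c<0,\label{e3}\\
\cG\ln\tau_1=\frac{\theta(1+\tau_1^2)}{\tau_1(\tau_1-\tau_0)}\Big[\sum_{j\ge2}\frac{q_j}{\tau_1-\tau_j}-\frac{\tau_1^2}{1+\tau_1^2}\Big]-\theta R_1u_1+O(1).\label{e4}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{nu},
\begin{equation}\label{n}
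n=\frac1{1+\tau_0^2}\Big|\sum_jq_j\frac{2+i\tau_0+i\tau_j}{(1+i\tau_j)^2}\Big| .
\end{equation}
The terms have arguments in $[-2\arctan T',0]$, so $n\asymp q$.

By \eqref{u}, $S>0$ for $\tau\ge3T'$, so all $\tau(y_j)$ lie in $[0,3T']$. Since $S=-1$ at $\tau=0$, we may compute $\mu$ on a fixed thin contour around this interval in the $\tau$ plane. Interlacing gives $|\mu(f)|\le\sup|f|+\int|f'|$ on the interval. Up to a constant factor, $Q$ equals $\exp\mu(\ln[(1-v/\tau)(1+\tau v)])$. Hence $|Q|\asymp|Q(w)|$ and $\eta|S|\asymp q$ on the contour.

Now let $f$ be holomorphic and bounded by $1$ on a fixed thinner neighbourhood of $[0,T']$, with $f(0)=0$. Then $\nu(f)=O(q)$ by \eqref{nu}. Differentiating the definition of $\nu$ gives
\[
\nabla_z\nu(f)=\frac{\tau f'(\tau)}R-\frac{\nabla_zp}\eta\,\nu\Big(\frac{2v^2f'}{1+v^2}\Big)+\frac{\nabla_z\eta}\eta\,\nu\Big(\frac{v(1-v^2)f'}{1+v^2}\Big).
\]
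Insert $\nabla_zw=h(\tau)/\nu(h)$ and differentiate once more. For $\tau(z)\le T'$, where $R\asymp\eta/\tau$, we get
\[
\nabla_z\nu(f)=O(1/R),\qquad \partial_z\nabla_z\nu(f)=O(1/R^2),\qquad \nabla_z^2\nu(f)=O(1/(nR^2)).
\]
The same bounds hold for the derivatives of $w$, multiplied by $n/\eta$. The values of $\eta S$ and $\Theta$ on the contour, and $\Theta(i)$, are of the form $\nu(f)$. This gives the sizes of $J_0,J_1,J_2$. By the chain rule, the three displayed bounds hold for $J_1$, and they hold with an extra factor $1/n$ for $J_2$ and $\ln n$. This proves \eqref{e2} and the second part of \eqref{e1}.

Put $\Phi=\kappa J_2-\frac{\kappa-1}{12}\ln n$ and $g_2=\nabla_z\Phi$. In \eqref{LN} the leading terms cancel by Lemma~\ref{ident}, leaving
\[
-\frac{\cL\psi}\psi=(1-\theta)\big(g_2'+\nabla_z^2J_1-2gg_2\big)+\nabla_z^2\Phi-g_2^2=O\Big(\frac1{nR_1^2}\Big).
\]
Likewise \eqref{LN} gives $\cG\ln n=\theta R_1^2\cN\ln n+O(1/n)$ and $\cG w=\theta R_1^2/(w-x_1)+O(\eta/n)$. Since $\cG x_2=\theta R_1^2/(x_2-x_1)$, the last formula of \eqref{flow} gives
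\[
\cG\ln\tau_2=-\frac{\theta R_2}{x_1-x_2}+O(1/n),\qquad \frac{R_2}{x_1-x_2}=\frac{\tau_1(1+\tau_2^2)}{(\tau_1-\tau_2)(1+\tau_1\tau_2)}\ge\frac1{1+T'^2}.
\]
Finally $\cG\ln\tau_1=\theta R_1\big(1+\sum_{j\ne1}e_j/(x_1-x_j)-2u_1\big)+O(1)$. By \eqref{sheets}, the bracket is the limit of $\tilde u-1/(z-x_1)-u$ as $z\to x_1$. Inserting \eqref{u} gives \eqref{e4}.
\end{proof}

Fix a smooth nondecreasing function $\chi\le1$, equal to $\tau$ on $[0,\frac14]$ and constant on $[\frac12,\infty)$. We write $\chi$ for $\chi(\tau_1)$. Its splitting derivative is nonnegative. For $\tau_1\le\frac12$ and large $n$, Eq.~\eqref{e4} gives $\cG\ln\tau_1\ge cn/\tau_1^3$. Consequently
\begin{equation}\label{chi}
\cG\chi\ge-C\ \text{ always},\qquad \cG\chi\ge cn\ \text{ if }\tau_1\le\tfrac14 .
\end{equation}
By \eqref{e1} the same bounds hold for $R_1^2\cL\chi$. They lead to a rough estimate which needs no restriction on $\tau_1$.

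\begin{lemma}\label{rough}
On $\Omega$ we have $\ln F\le-\theta J_0+C(1+\sqrt{J_0})$, where $C$ depends only on $\beta$.
\end{lemma}

\begin{proof}
Note that $J_0>0$, since $\partial_jJ_0=u_j>0$ and $J_0$ vanishes on $\partial\Omega$. Let $\Lambda=(1+\tau_1^2)^2k(\tau_1)$. We claim that $J_0\le3q\Lambda$. By \eqref{nu} it suffices to prove $\hat\Theta'\le5\Lambda$ on $[\tau_0,\tau_1]$. Here $\hat\Theta'=\Theta'+\cT\Theta'$, where
\[
\cT f(\tau)=\tau^{-3}\Big(\tau f(\tau)+\tau f(0)-2\int_0^\tau f\Big)\le\tfrac16\max_{[0,\tau]}f'' .
\]
By linearity we may take $k=(1+\tau\tau_0)^{-1}(1+\tau\tau_j)^{-1}$. Then $k$ decreases, $\tau^2k$ increases, $k''\le6\tau_1^2$ and $\Lambda\ge(1+\tau_1^2)/(1+\tau_0\tau_1)\ge1$. The claim follows by adding
\[
(1+\tau^2)k\le2\Lambda,\qquad \cT(\tau^2k)\le1\le\Lambda,\qquad \cT k\le\min(\tau_0^{-2},\tau_1^2)\le2\Lambda .
\]

By \eqref{u}, $u'(x_1)/u_1^2\le2/[(1+\tau_0\tau_1)\tau_1\Theta'(\tau_1)]$. The denominator is at least $\tau_1q$ and at least $\tau_1\Lambda/(1+\tau_1^2)$. So $0<u'(x_1)\le Cu_1^2/\sqrt{J_0}$ when $\tau_1\ge\frac14$. When $\tau_1\le\frac12$ and $J_0$ is large, we have $n\ge c\sqrt{J_0}$, $R_1^2u'(x_1)\le Cn$ and $|\partial_1\chi|\le Cu_1/n$.

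Eq.~\eqref{LN} and Lemma~\ref{ident} give $\cL J_0\ge\theta u_1^2+(1-\theta)u'(x_1)$. Using \eqref{chi}, we can therefore choose $C_1,C_2,J_*$ such that $Y=J_0+C_1\chi$ satisfies
\[
\cL Y\ge(\theta-C_2Y^{-1/2})(\partial_1Y)^2\qquad\text{on }U=\{J_0>J_*\}.
\]
Then $\phi(Y)=\int_Y^\infty e^{-\theta v+2C_2\sqrt v}dv$ satisfies $\cL\phi(Y)\le0$. Lemma~\ref{mp}, applied to $F-C\phi(Y)$ with $C$ large, completes the proof.
\end{proof}

We turn to the matching with the typical fluctuations. Let $f_\beta(\xi,\omega)$ be the probability that the diffusion
\begin{equation}\label{riccati}
d\omega=(\xi-\omega^2)\,d\xi+\sqrt{2/\theta}\;d\mathsf B,
\end{equation}
driven by a Brownian motion $\mathsf B$ and started at time $\xi$ from $\omega\in(-\infty,+\infty]$, never explodes to $-\infty$. We use the following facts from \cite{RRV,BV}. The function $f_\beta$ is continuous and positive, $f_\beta(\xi,+\infty)=\mathrm{TW}_\beta(\xi)$, and almost every path either explodes or tends to $+\infty$.

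For $N\ge2$, let $z_*$ be the minimum point of the convex function $B$ on $(x_2,\infty)$, and put
\begin{equation}\label{coord}
\ell=\Big(\frac{2z_*}{B''(z_*)}\Big)^{1/3},\qquad \xi=-\frac{\ell B(z_*)}{z_*},\qquad \omega=\frac{z_*-x_1}\ell,\qquad \epsilon=\frac\ell{z_*-x_2}.
\end{equation}

\begin{lemma}\label{edge}
Along any sequence of parameters with $\epsilon\to0$, $\xi\to\xi_*\in\mathbb R$ and $\omega\to\omega_*\in(-\infty,+\infty]$, we have $F\to f_\beta(\xi_*,\omega_*)$.
\end{lemma}

\begin{proof}
We have $\cV B(z)=-z\Gamma(z)$, where $\Gamma(z)=\sum_{j\ge2}x_j(z-x_j)^{-2}(x_1-x_j)^{-1}$. Let $I_i=\gamma^{-1}\int_{x_i}^\infty\max(-B,0)\,dz$ for $i=1,2$. We first show that
\begin{equation}\label{left}
F\ge(1-e^{-\theta I_1})(1-e^{-\theta I_2/2})^{2/\theta}.
\end{equation}
By Lemmas \ref{pde} and \ref{mp}, it suffices to show that $\cL$ of the right side is nonnegative on $\{I_1>0\}$. Indeed, the condition at collisions holds because there $I_1=I_2$, which is independent of $x_1$ and decreasing in the other variables.

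We have $\cV I_i\ge0$, which settles the points with $B(x_1)>0$. If $B(x_1)\le0$, then $x_1\le\gamma$, and so $\cL I_1\ge\theta(\partial_1I_1)^2+B'(x_1)/\gamma$. Only the case $B'(x_1)<0$ remains. Let $b$ be the larger zero of $B$. Then
\[
\gamma\cL I_2\ge\theta\int_{x_1}^b\Gamma\,dz=\theta\big(B[x_1,b]-B'(x_1)\big)\ge\theta|B'(x_1)| .
\]
Also $I_1\ge I_2/2$, because $x_1<z_*$ and $B''$ decreases. These two inequalities give the required sign, and \eqref{left} follows.

Now take a point $x^0$ of the sequence and freeze $z_*,\ell,\epsilon$ at their values there. Eq.~\eqref{coord} then defines $\xi$ and $\omega$ on $\cD=\{x_j\le x_j^0,\ j\ge2\}$. Fix a large $K$ and let $U=\{\xi<K\}$. We have $B^0(z)-B(z)=\sum_{j\ge2}\int_{x_j}^{x_j^0}z(z-v)^{-2}dv$, which is $O(z_*/\ell)$ at $z_*$. Differentiating in $z$ shows that, on the closure of $U$,
\[
B'(z_*)=O(\epsilon z_*/\ell^2),\qquad B''(z_*)=(2+O(\epsilon^2))z_*/\ell^3 .
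\]
Use the exact expansion $B(x_1)=B(z_*)+B'(z_*)(x_1-z_*)+\Gamma(z_*)(x_1-z_*)^2$. The positive ratios $(x_1-x_j)/(z_*-x_j)$, for $j=0$ and $j\ge2$, differ from $1$ by at most $\epsilon|\omega|$. On functions of $(\xi,\omega)$ this gives
\begin{equation}\label{limitL}
\frac{x_1}{\theta\ell\Gamma(z_*)}\cL=\partial_\xi+\frac1\theta\partial_\omega^2+(\xi-\omega^2)\partial_\omega+O(\epsilon(1+\omega^2))\,\partial_\omega+O(\epsilon(1+\omega^2))\,\partial_\omega^2 .
\end{equation}

Put $\omega=\cot\vartheta$. Then \eqref{riccati} becomes a diffusion for $\vartheta\in\mathbb R$ with smooth periodic coefficients. Explosion corresponds to crossing $\pi$, which is possible only upwards. For a smooth step function $0\le\phi\le1$, let $f(\xi,\omega)$ be the expectation of $\phi(\vartheta_K)$. It is smooth in $(\xi,\vartheta)$, so $|f_\omega|+|f_{\omega\omega}|\le C/(1+\omega^2)$. Hence the operator \eqref{limitL} applied to $f$ gives $O(\epsilon)$.

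At a collision we have $\omega\ge1/\epsilon$. The splitting derivative there is a positive multiple of $\partial_\xi-\omega^2\partial_\omega$, and $f_\xi-\omega^2f_\omega=O(\epsilon^2)$ by the backward equation. Thus Lemma~\ref{mp} compares $F$ with $f\pm C\epsilon(K-\xi)$.

If $\phi=1$ on $(-\infty,\pi]$, we get $F\le f+O(\epsilon)$. Let $\phi$ decrease to the indicator of this half-line and then let $K\to\infty$. This gives $\limsup F\le f_\beta(\xi_*,\omega_*)$.

Next take $\phi=1$ for $\vartheta\le\pi/4$ and $\phi=0$ for $\vartheta\ge\pi/2$, so that $f\to0$ as $x_1\to\infty$. At $x^0$ the condition $B'(z_*)=0$ gives $\sum_{j\ge2}x_j/(z_*-x_j)\le z_*$, so $\gamma\le3z_*$ for small $\epsilon$. On $\{\xi=K,\ \omega\ge0\}$ we thus have $I_2\ge I_1\ge K^{3/2}/6$. By \eqref{left}, $F\ge1-\delta_K$ there, with $\delta_K\to0$ as $K\to\infty$. Hence $F\ge(1-\delta_K)f-O(\epsilon)$ on $U$. Letting $K\to\infty$ gives the matching lower bound.
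\end{proof}

Consider now sequences in $\Omega$ with $\tau_2\to0$, along which $\tau_1$ converges and $q'=q-q_1$ converges to a large value. By \eqref{nu} the functional $\nu$ converges, and so do $n$ and $\psi$. With $Z=(z-p)/\eta$, Eqs.~\eqref{u} and \eqref{sheets} give, locally uniformly together with derivatives,
\[
\frac{\eta B(z)}p\to8q'Z^2+4q'+\frac{4\tau_1^2Z-2\tau_1}{1+\tau_1^2}.
\]
Hence $\epsilon\to0$, and in the limit
\begin{equation}\label{dict}
\eta/\ell=2q'^{1/3},\qquad \xi=-2q'^{2/3}\big(1+O(\tau_1/q')\big),\qquad \omega=q'^{1/3}\big(\tau_1^{-1}-\tau_1+O(\tau_1/q')\big).
\end{equation}
By Lemma~\ref{edge}, the ratio $G=F/\psi$ tends to a positive continuous function $G_\infty(q',\tau_1)$ which depends only on $\beta$.

\begin{proof}[Proof of the Theorem]
Fix $T\ge1$ and put $T_2=T+2$. We first compare $G$ on $\{\tau_1\le T\}$ with $G_\infty$, working on
\[
U=\{x\in\Omega:\ n>m,\ \tau_1<T',\ \tau_2<T_2\}.
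\]
The number $T'>3T_2$ will depend on $T$, and $m$ is large in terms of both. Constants $c_T,C_T$ do not depend on $T'$, whereas other constants may.

Put $W=n^{-1/2}+\chi/n$ and $V=\tau_2n^{-\delta}$, with $\delta>0$ small. By \eqref{e1}--\eqref{e3} and \eqref{chi},
\begin{equation}\label{WV}
0<W\le2m^{-1/2},\qquad \cG W\ge cn^{-1/2},\qquad (\cG+\cE)V\le0\qquad\text{on }U.
\end{equation}

Next we construct a function which dominates $G$ on the faces $\tau_1=T'$ and $\tau_2=T_2$. The term $j=1$ in \eqref{nu} is $O(1)$. So for large $n$ we have $c_Tq\le n\le C_Tq$ and $J_0\le C_Tn^2$. For $\tau\ge3T_2$, each term $j\ge2$ of $\tilde u$ in \eqref{u} is at most half of the corresponding term of $u$. This has two consequences when $\tau_1\ge3T_2$. First, \eqref{e4} gives $\cG\ln\tau_1\le-2\lambda n$, with $\lambda>0$ independent of $T'$. Second, $\tau(y_1)=\tau_1+O(1/n)$ and $\tau(y_2)\le3T_2$, so interlacing gives $|J_1|\le C_Tn$. Lemma~\ref{rough} now shows that $\ln G\le C_Tn$ on the face $\tau_1=T'$. It also gives $\ln G\le C'n$ on the whole closure of $U$, where $C'$ depends on $T'$.

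Let $b_1$ be a smooth function of $\ln\tau_1$ with $0\le b_1'\le\lambda$. We require $b_1=-1$ for $\tau_1\le3T_2$, $b_1\to\infty$ as $\tau_1\to\infty$, and $b_1'=\lambda$ wherever $b_1\ge-\frac12$. Choose $T'$ so that $b_1\ge C_T$ at $\tau_1=T'$. Put
\[
b_2=C'(\tau_2-T-1),\qquad \Xi=e^{nb_1}+e^{nb_2}.
\]
Then $\Xi\ge\max(1,G)$ on both faces, and $\Xi\le2e^{-cn}$ when $\tau_1\le T$. By Lemma~\ref{est},
\[
e^{-nb_1}\cG e^{nb_1}\le-\lambda b_1'n^2+O(n),\qquad
e^{-nb_2}\cG e^{nb_2}\le n\big(-c\tau_2+C\max(-b_2,0)\big)+O(1).
\]
So each term of $\Xi$ has $(\cG+\cE)e^{nb_i}\le0$, except where $b_i$ is below a fixed negative constant. There the term is exponentially small. It follows that $(\cG+\cE)\Xi\le1/n$ on $U$. The splitting derivatives of $-W$, $V$ and $\Xi$ are nonpositive.

Choose $a_\pm>0$ such that $a_-<G_\infty<a_+$ at all limit points with $n=m$ and $\tau_1\le T'$. By compactness, $a_-\le G\le a_+$ on the face $n=m$ when $\tau_2$ is small enough. On the rest of that face $V$ is bounded below and $G$ is bounded above. We now apply Lemma~\ref{mp} twice, after multiplying by $\psi$. For a large constant $C_*$, independent of $N,M,\Sigma,t$, it gives
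\begin{equation}\label{sandwich}
a_-\big(1-2m^{-1/2}+W-\Xi-C_*V\big)\le G\le a_++(a_++1)(2m^{-1/2}-W)+\Xi+C_*V\qquad\text{on }U.
\end{equation}
In particular $G$ is uniformly bounded for $\tau_1\le T$ and $n$ large. Along any sequence with $\tau_1\le T$ and $n\to\infty$, the functions $W,V,\Xi$ tend to zero. Thus
\begin{equation}\label{limits}
a_-(1-2m^{-1/2})\le\liminf G\le\limsup G\le a_++2(a_++1)m^{-1/2}.
\end{equation}

It remains to show that $G_\infty(q',\tau_1)$ converges as $q'\to\infty$, uniformly for bounded $\tau_1$. Take two limit points with $0<\tau_1\le T$ and $\xi\le-2\xi_0$, where $\xi_0$ is large. Approximate them by configurations with the same large $N$, with $\gamma=N$ and $x_2=\dots=x_N$. This is done by choosing $\tau_2\asymp N^{-1/3}$ and solving \eqref{w} for $\tau_0$ and $\eta$.

The operator $\cL$ acts within this two-dimensional family. We use $(\xi,\omega)$ as coordinates on it, with $z_*,\ell$ frozen at the configuration with the larger $x_2$. Insert \eqref{e1}, \eqref{limitL} and \eqref{dict} in $(\cG+\cE)G=0$. On the region $\xi\le-\xi_0$, $\tau_1\le2T$, where $G$ is uniformly bounded, we obtain
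\[
\partial_\xi G+\frac{1+o(1)}\theta\,\partial_\omega^2G+\Big(-\omega\sqrt{\omega^2+2|\xi|}+O(1)\Big)\partial_\omega G=O(|\xi|^{-5/2}).
\]
This holds on any given compact set of $(\xi,\omega)$ once $N$ is large. The term $o(1)$ refers to $N\to\infty$, and the constants depend only on $\beta$ and $T$.

Run independent diffusions with this generator from the two points up to time $-\xi_0$. Stop them if $\tau_1$ reaches $2T$ or if $\omega$ reaches a level far above both starting points. The drift is restoring with rate at least $\sqrt{|\xi|}$. So, with probability tending to one as $\xi_0\to\infty$, each path enters $[-1,1]$ within unit time without being stopped. Its chance of leaving $[-2,2]$ during a later unit interval near $\xi$ is $O(e^{-c\sqrt{|\xi|}})$, which is summable.

By It\^o's formula for $\omega^2$, the variables $\xi_0^{1/4}\omega$ are tight at time $-\xi_0-1$. From that time on, with space rescaled by $\xi_0^{1/4}$ and time by $\xi_0^{1/2}$, the paths converge along subsequences to independent Ornstein-Uhlenbeck processes. These cross almost surely. So the two paths meet before time $-\xi_0$ with probability tending to one, and we let them agree afterwards.

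The right side of the equation contributes $O(\xi_0^{-3/2})$ along a path. By optional stopping, the two values of $G_\infty$ therefore differ by a quantity which tends to zero as $\xi_0\to\infty$, uniformly in the two points. Continuity extends this to $\tau_1=0$.

Call the limit $K_\beta$. Letting $m\to\infty$ in \eqref{limits} proves \eqref{main}, and \eqref{limits} with one fixed $m$ shows that $K_\beta>0$. Finally, at a limit point with $\tau_1=0$ we have $\Theta=q(\tau+\tau^3/3)$ and $\eta S=2q(\tau^2-\tau^{-2})$, so that $\mu(f)=f(1)-2f(0)$. This gives
\[
J_0=\tfrac23q^2=\tfrac1{12}|\xi|^3,\qquad J_1=\tfrac43q=\tfrac{\sqrt2}3|\xi|^{3/2},\qquad J_2=\ln2,\qquad n=2q=|\xi|^{3/2}/\sqrt2 .
\]
Here $F$ tends to $\mathrm{TW}_\beta(\xi)$. The convergence $G_\infty(q,0)\to K_\beta$ is therefore \eqref{TW}, with the stated relation between the constants.
\end{proof}

We finally specialize to rectangular and to almost square matrices.

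\begin{corollary}
Eq.~\eqref{main} holds for every $\beta>0$ in each of the following cases.

(i) $M/N\to1+\alpha$ with $0<\alpha<\infty$ and $N\to\infty$; the norm $\|\Sigma^{-1}\|$ is bounded; the empirical spectral measure of $\Sigma^{-1}$ tends to $\varpi\ne\delta_0$; and $t/N\to\zeta\in(\zeta_-,\infty)$, where
\[
\zeta_-=\sup_{b\ge\max\operatorname{supp}\varpi}\ \frac1b\Big(\alpha-\int\frac{v\,\varpi(dv)}{b-v}\Big).
\]
In this case $n\asymp N$.

(ii) $\gamma\to\infty$, $\gamma\|\Sigma^{-1}\|/\mathrm{Tr}\,\Sigma^{-1}\to0$ and $4t\,\mathrm{Tr}\,\Sigma^{-1}/\gamma^2\to s\in(1,\infty)$. In this case $n\asymp\gamma$ and
\[
-\ln P(\lambda_{\min}>t)\sim\tfrac18\beta\gamma^2\,(s-4\sqrt s+3+\ln s).
\]
\end{corollary}

\begin{proof}
(i) The condition $\zeta>\zeta_-$ gives $x\in\Omega$ for large $N$. Eqs.~\eqref{w} and \eqref{w2} give
\[
|w|\le N+\gamma,\qquad \tau_0^2\le N/\gamma,\qquad \eta=\sum_j\frac{2\tau_j^2}{1+\tau_j^2}\Big(\frac1{\tau_0}-\frac1{\tau_j}\Big).
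\]
Suppose that $\eta/N\to0$ and $p/N\to\zeta b$ along a subsequence. Each $j$ for which $1/\sigma_j$ exceeds $b$ by a fixed amount has $\tau_j\to\infty$, and so contributes at least a positive constant to $\eta$. Hence $b\ge\max\operatorname{supp}\varpi$. Fatou's lemma in the first equation of \eqref{w2} then gives $\zeta\le\zeta_-$, a contradiction. So $\eta\asymp N$, all $\tau_j\asymp1$, and $n\asymp q\asymp\sum x_j/N\asymp N$.

(ii) Here $x_1=o(\gamma)$ and $\sum x_j\sim s\gamma^2/4$. Since $A(z)\ge z-\gamma+\sum x_j/z$, we have $x\in\Omega$. Eqs.~\eqref{w2} give $\sum x_j/(r+x_1)\le\gamma+r$ and then $r\le\gamma+\sum x_j/(r-x_1)$. So $r\asymp\gamma$. Any limit $\rho e^{i\phi}$ of $w/\gamma$ solves
\[
\rho\cos\phi+\frac s{4\rho}=1=\rho+\frac{s\cos\phi}{4\rho}.
\]
Since $s>1$, this forces $\rho=\sqrt s/2$ and $\cos\phi=2/\sqrt s-1$. Thus all $\tau_j$ tend to $\tan(\phi/2)\in(0,\infty)$, and $n\asymp\gamma$.

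By \eqref{u} and $u(\infty)=1$, we have $u_j\to\sin^4(\phi/2)=(1-s^{-1/2})^2$. Integrate $t\,\partial_tJ_0=\sum x_ju_j$ from $\partial\Omega$, using $0<u_j<1$. This gives $J_0/\gamma^2\to\frac14\int_1^s(1-v^{-1/2})^2dv$, which is the stated rate.
\end{proof}

For $\Sigma=I$, case (i) has $\zeta_-=(\sqrt{1+\alpha}-1)^2$ and is the setting of the right rate function of \cite{KP}. Case (ii) shows that their almost square rate function $\Psi_+^{(\min)}$ persists under correlations, with $N$ replaced by $\mathrm{Tr}\,\Sigma^{-1}$. In both cases $\psi$ is evaluated at the actual eigenvalues of $\Sigma$, so no rate of convergence is assumed for them.

In conclusion, Eq.~\eqref{psi} gives the right tail of the smallest eigenvalue with vanishing relative error, for every $\beta>0$, whenever $x\in\Omega$, $\tau_1$ is bounded and $n\to\infty$. The covariance enters through explicit sums, and the remaining constant depends only on $\beta$. We have not treated the left tail, and the proof gives no rate for the error in \eqref{main}. It also remains open here whether the bound on $\tau_1$ can be removed, and what replaces $K_\beta$ when the probability is small but $n$ stays bounded, as happens for fixed $M-N$.

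\end{document}
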